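# Boosting the Bayesian Bootstrap: One Resampling Scheme that is Optimal for Every Lipschitz Additive Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether one procedure, built without reference to its target, can optimally estimate the properties of a distribution on a large alphabet. Plug-in rules are known to lose optimality at accuracies finer than $n^{-1/3}$, and finitely many rounds of bootstrap bias correction are known to fail even for entropy. We bag the plug-in estimate with the Bayesian bootstrap, bag the remaining bias, and continue for $n^{\varepsilon/2}$ rounds with tapered weights. We call the sum the *boosted Bayesian bootstrap*. For every Lipschitz additive property and at every distribution, its error is at most a constant times the local minimax risk for a constant fraction of the sample, plus $O(n^{\varepsilon-1/2})$. For entropy it attains the minimax rate with no additional term. It needs neither the alphabet size nor symmetry of the property, and the guarantee extends to properties of several distributions. The proof turns the bias of the procedure into a pair of priors that no test can distinguish.

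## 1 Introduction

Many quantities in learning theory have the form $F(p)=\sum_i f_i(p_i)$, where $p$ is an unknown distribution on $k$ symbols. Entropy, support coverage and the distance to a reference distribution are examples. When $k$ is large, the error of the empirical plug-in estimate is dominated by its bias. Estimators based on linear programming or polynomial approximation can do with $n$ observations what the plug-in does with $n\log n$ [Valiant and Valiant 2011, Jiao et al. 2015, Wu and Yang 2016]. Each of them is designed around its target. Two kinds of general-purpose method have been studied as replacements, and each has met an obstacle.

The first kind computes one distribution $\hat p$ from the data and reports $F(\hat p)$ for any $F$. Acharya et al. (2017) showed that profile maximum likelihood is sample-optimal for several symmetric properties, and conjectured that this holds at all accuracies. It does hold for errors polynomially larger than $n^{-1/3}$ [Han and Shiragur 2021], and local moment matching has the same range [Han et al. 2018]. Han (2021) proved that below this level no such rule, subject to a mild condition on $\hat p$, is optimal for all Lipschitz properties. This left the range from $n^{-1/3}$ down to the parametric level $n^{-1/2}$ without an optimal property-independent method.

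The second kind removes bias by resampling. The jackknife does not change the order of the bias for entropy [Paninski 2003], and neither does any fixed number of bootstrap iterations [Jiao and Han 2020]. The latter paper also shows that iterating indefinitely can diverge, and asks what happens between these extremes.

Here we show that a resampling method covers the missing range. We use the Bayesian bootstrap of Rubin (1981) as a bagging device [Clyde and Lee 2001] and apply it repeatedly to its own residual, as in iterated bagging and $L_2$ boosting [Breiman 2001, Bühlmann and Yu 2003]. The output is a signed mixture of resampled distributions, computed without knowledge of $F$ or $k$. Averaging $F$ over this mixture competes with an estimator that is designed for $F$ and is told a small neighbourhood containing $p$.

The proof never computes a minimax rate. We write the mean of our estimate as the integral of each $f_i$ against a signed kernel centred at $p_i$. Tapering the rounds keeps the total variation of this kernel bounded. Using polynomially many rounds makes its positive and negative parts statistically indistinguishable, once they are completed to probability measures. Whatever bias remains is therefore a lower bound for every competitor.

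We define the estimate in §2 and state its guarantees in §3. In §4 we compare these with earlier results and treat several distributions. Appendix A analyses the resampling operator and Appendix B proves the theorems.

## 2 Defining the Boosted Bayesian Bootstrap

Let $X_1,\dots,X_n$ be independent draws from a distribution $p$ in the simplex $\Delta_k$, and let $Z=(Z_1,\dots,Z_k)$ be their counts. The Bayesian bootstrap draws $W\sim\mathrm{Dirichlet}(Z)$, with $W_i=0$ when $Z_i=0$. For a function $G$ of a distribution and a function $T$ of the counts, define
$$
(DG)(Z)=\mathbb E[G(W)\mid Z],\qquad (BT)(p)=\mathbb E_p\,T(Z),\qquad U=BD .
$$
The first stage is the bagged estimate $(DF)(Z)$. Its mean falls short of $F$ by $(I-U)F$, which is a known function of $p$. The second stage bags this residual. In general, stage $j$ is $D(I-U)^{j-1}F$, and the first $j$ stages leave the residual $(I-U)^jF$.

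Fix $\varepsilon\in(0,1/4)$ and a non-increasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$
\tau=\tfrac{\varepsilon}{4}\log n,\qquad M=e^{2\tau}=n^{\varepsilon/2},\qquad a_j=\chi\Big(\frac{\log j}{\tau}\Big).
$$
The **boosted Bayesian bootstrap** is
$$
\hat F=\sum_{1\le j\le M}a_j\,\big(D(I-U)^{j-1}F\big)(Z). \tag{2.1}
$$
Its mean is $(h_*(U)F)(p)$, where
$$
h_*(\lambda)=\sum_{j\ge1}a_j\,\lambda(1-\lambda)^{j-1}. \tag{2.2}
$$

To see that the construction does not depend on $F$, write $h_*(\lambda)=\sum_jc_j\lambda^j$. Let $W^{(1)}=W$, and obtain $W^{(j+1)}$ by applying the Bayesian bootstrap to $n$ draws from $W^{(j)}$. Then
$$
\hat F=\int F\,d\hat\Pi,\qquad \hat\Pi=\sum_jc_j\,\mathrm{Law}(W^{(j)}\mid Z). \tag{2.3}
$$
The signed measure $\hat\Pi$ has total mass one and is the same for all properties.

We call $F(p)=\sum_if_i(p_i)$ *additive*, and *$L$-Lipschitz* if every $f_i$ is $L$-Lipschitz on $[0,1]$. The $f_i$ may all be different. We have $Z_i\sim\mathrm{Bin}(n,p_i)$ and $W_i\mid Z\sim\mathrm{Beta}(Z_i,n-Z_i)$, where the latter is a point mass at $0$ or $1$ if $Z_i$ is $0$ or $n$. Hence $B$, $D$ and $U$ act on each summand separately, and we use the same letters for their univariate versions. Thus
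$$
\hat F=\sum_i\hat f_i(Z_i),\qquad \hat f=\sum_ja_jD(I-U)^{j-1}f. \tag{2.4}
$$
An unseen symbol contributes $\hat f_i(0)=f_i(0)$.

## 3 Analysing the Boosted Bayesian Bootstrap

We will use the notation
$$
N=n\log n,\qquad m=\lfloor \varepsilon n/1024\rfloor,\qquad \rho(x)=\min\{x,\sqrt{x/N}\},\qquad \rho(p)=\sum_i\rho(p_i).
$$
All results are for $n\ge n_0$. The threshold $n_0$, the constants $C,C_0,\dots$ and those implied by $\lesssim$ depend only on $\varepsilon$, $\chi$ and any fixed order of moment or derivative under discussion. They never depend on $k$, $p$ or $F$. For a signed measure $\kappa=\kappa^+-\kappa^-$ we write $|\kappa|=\kappa^++\kappa^-$, and $\|\kappa\|$ for the mass of $|\kappa|$.

### 3.1 The Mean as a Signed Kernel

The following proposition collects what we need about one coordinate. It is proved in Appendix A.

**Proposition 1.** *For each $x\in[0,1]$ there is a signed measure $\kappa_x$ on $[0,1]$ such that $\mathbb E\,\hat f(\mathrm{Bin}(n,x))=\int f\,d\kappa_x$ for all continuous $f$. Moreover:*

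*(a) $\int d\kappa_x=1$, $\ \int y\,\kappa_x(dy)=x$ and $\|\kappa_x\|\lesssim1$.*

*(b) For each fixed $r\ge2$, $\ \int|\sqrt y-\sqrt x|^r\,|\kappa_x|(dy)\lesssim N^{-r/2}\min\{1,Nx\}$.*

*(c) $\big\|\int\mathrm{Poi}(2my)\,\kappa_x(dy)-\mathrm{Poi}(2mx)\big\|\lesssim x/n$.*

*(d) $\max_z|\hat f(z)|\lesssim n^{\varepsilon}\|f\|_\infty$. If $f$ is $L$-Lipschitz, then $\max_{z<n}|\hat f(z+1)-\hat f(z)|\lesssim Ln^{\varepsilon-1}$.*

Since $|y-x|\le2\sqrt x\,|\sqrt y-\sqrt x|+|\sqrt y-\sqrt x|^2$, parts (a) and (b) and the Cauchy–Schwarz inequality give
$$
\int|y-x|\,|\kappa_x|(dy)\lesssim\rho(x),\qquad \int(y-x)^2\,|\kappa_x|(dy)\lesssim x/N. \tag{3.1}
$$
These are the bounds satisfied by an empirical frequency based on $N=n\log n$ observations.

### 3.2 Optimality for Every Property and Every Distribution

For a constant $C_0$, define the neighbourhood
$$
\mathcal N(p)=\Big\{q\in\Delta_k:\ \max_i|\sqrt{q_i}-\sqrt{p_i}|\le n^{\varepsilon-1/2},\ \ \|q-p\|_1\le C_0\,\rho(p)\Big\}
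$$
and the local minimax risk
$$
R_m(F,p)=\inf_T\sup_{q\in\mathcal N(p)}\mathbb E_q\big|T(X_1,\dots,X_m)-F(q)\big| .
$$
The competitor $T$ may depend on $F$ and on $p$.

**Theorem 1.** *There are constants $C_0$ and $C$ such that, for every $k$, every $L$-Lipschitz additive property $F$ and every $p\in\Delta_k$,*
$$
\big(\mathbb E_p(\hat F-F(p))^2\big)^{1/2}\le C\,R_m(F,p)+C\,L\,n^{\varepsilon-1/2}.
$$

The exponent $1/2$ cannot be increased. For $k=2$ and $F(p)=p_1$, every estimator has worst-case error of order at least $n^{-1/2}$, whereas $R_m(F,p)\le C_0\rho(p)=o(n^{-1/2})$.

**Corollary 1.** *Let $F$ be an $L$-Lipschitz additive property.*

*(i) Suppose some estimator based on $m$ observations has mean absolute error at most $\delta$ throughout $\Delta_k$, where $\delta\ge Ln^{\varepsilon-1/2}$. Then $\hat F$ has root mean squared error at most $C\delta$ throughout $\Delta_k$.*

*(ii) For every $p\in\Delta_k$,*
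$$
\big(\mathbb E_p(\hat F-F(p))^2\big)^{1/2}\lesssim L\rho(p)+Ln^{\varepsilon-1/2}\le L\sqrt{\frac{k}{n\log n}}+Ln^{\varepsilon-1/2}.
$$

Part (i) holds because $\mathcal N(p)\subseteq\Delta_k$. Part (ii) follows by taking the constant competitor $T=F(p)$.

### 3.3 Estimating Entropy

The entropy $H(p)=-\sum_ip_i\log p_i$ is not Lipschitz. However, its only singularity is at zero, so boosting adds appreciable variance only for rare symbols.

**Theorem 2.** *For every $k\ge2$, the estimate (2.1) with $F=H$ satisfies*
$$
\sup_{p\in\Delta_k}\mathbb E_p(\hat H-H(p))^2\lesssim\Big(\frac{k}{n\log n}\Big)^2+\frac{\log^2k}{n}.
$$

For $n\gtrsim k/\log k$ the minimax mean squared error has order $(k/(n\log k))^2+(\log^2k)/n$, and with fewer observations consistent estimation is impossible [Wu and Yang 2016, Jiao et al. 2015]. Theorem 2 therefore gives the minimax rate throughout the range in which entropy can be estimated.

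### 3.4 The Complete Algorithm

The coefficients in (2.3) can be very large, so we do not recommend simulating the chain $W^{(j)}$. For additive properties the identity $D(I-BD)=(I-DB)D$ reduces the estimate to matrix arithmetic.

> **Algorithm 1: Boosted Bayesian Bootstrap**
>
> **Input:** the counts $Z$, the functions $f_i$ and the weights $a_j$.
>
> 1. Form the $(n+1)\times(n+1)$ matrix $DB$, whose row $z$ is the beta-binomial distribution with parameters $(n;z,n-z)$.
> 2. Calculate $\mathsf S=\sum_{j\le M}a_j(I-DB)^{j-1}$.
> 3. Calculate the beta integrals $(Df_i)(z)$ for $0\le z\le n$.
>
> **Output:** $\hat F=\sum_i\sum_z\mathsf S(Z_i,z)\,(Df_i)(z)$.

Steps 1 and 2 take $O(Mn^3)$ arithmetic operations and involve neither the data nor the property.

## 4 Further Discussions

### 4.1 Comparison with Earlier Results

*Property-independent estimators.* Han (2021) considers rules $F(\hat p)$ for which $\hat p$ is reasonably close to $p$ in sorted $\ell_1$ distance. For alphabets polynomially smaller than $n^{1/3}$, their worst error over symmetric $1$-Lipschitz additive properties is at least of order $\sqrt{k/n}$. Corollary 1(ii) gives $\sqrt{k/(n\log n)}$ for all $k\ge n^{3\varepsilon}$. For $k\lesssim n\log n$ this is the minimax rate for distance to uniformity [Jiao et al. 2018]. Our guarantee also covers asymmetric properties. Profile maximum likelihood, on the other hand, applies to symmetric properties that are not additive, which we do not treat.

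*Property-specific estimators.* The closest precedents for Theorem 1 are the duality results of Valiant and Valiant (2011) and Polyanskiy and Wu (2019). They show that an estimator obtained from a convex program for the given property nearly matches a lower bound obtained from the dual program. The former has constants $1+o(1)$, at accuracies $n^{-o(1)}$. The idea of pairing bias with a two-prior bound comes from that work, and the testing argument goes back to Lepski et al. (1999) and Cai and Low (2011). What is new in Theorem 1 is that one explicit procedure serves all properties, and does so locally at every $p$.

Hao and Orlitsky (2019) and Charikar et al. (2019) give general recipes that reach high accuracy, using approximations or subsets of symbols chosen for the property. The amplification and smoothing estimators of Hao et al. (2018), Hao and Orlitsky (2020) and Hao and Li (2020) also apply to broad classes, and some are linear in $F$, as ours is. Their guarantees compare with an empirical plug-in or with worst-case rates, rather than with the best estimator for each property.

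*Iterated bootstrap.* Iterated bias correction is classical [Hall and Martin 1988]. Its recent theory treats smooth functionals [Koltchinskii and Zhilova 2021] and polynomial ones [Schäfer 2024]. To our knowledge, Theorem 2 is the first proof that an iterated bootstrap of any kind attains the minimax rate for entropy.

### 4.2 Two Features that Cannot be Dropped

The Bayesian bootstrap cannot be replaced by Efron's. With any number of rounds and any weights, Efron's bootstrap evaluates $f_i$ only at multiples of $1/n$. For $f_i(x)=\mathrm{dist}(x,n^{-1}\mathbb Z)$ it therefore returns $0$. Yet $F(p)=1$ when $p$ is uniform on $2n$ symbols, and there Corollary 1(ii) gives an error tending to zero.

Negative weights are also necessary. Suppose $\hat\Pi$ were a probability measure with mean $\bar p$, and take $F(q)=\|q-p\|_1$. By convexity the error at $p$ is at least $\|\bar p-p\|_1$. For $2\le k\le n$ the worst-case expectation of this quantity is at least of order $\sqrt{k/n}$ [Han et al. 2015]. So no posterior mean or other positive mixture that is independent of $F$ can satisfy Theorem 1.

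### 4.3 Extensions: More than One Distribution

Suppose we have independent samples of size $n$ from $p^1,\dots,p^d\in\Delta_k$, with $d$ fixed. Consider
$$
F(p^1,\dots,p^d)=\sum_if_i(p_i^1,\dots,p_i^d),\qquad|f_i(x)-f_i(y)|\le L\|x-y\|_1 .
$$
Examples are the total variation distance between two unknown distributions and the Bayes error of a classification problem with known class proportions. Build $\hat\Pi^s$ from sample $s$, with $\varepsilon/d$ in place of $\varepsilon$, and set $\hat F=\int F\,d(\hat\Pi^1\otimes\dots\otimes\hat\Pi^d)$.

**Theorem 3.** *Theorem 1 holds for this estimate, with constants that also depend on $d$. The local minimax risk is taken over $\prod_s\mathcal N(p^s)$, with $\lfloor\varepsilon n/(1024d)\rfloor$ observations from each distribution.*

## 5 Conclusion

Repeatedly bagging the residual with the Bayesian bootstrap gives a single signed mixture of distributions. From it, every Lipschitz additive property can be estimated with optimal sample complexity, up to constants, at all accuracies above $n^{\varepsilon-1/2}$. The barrier at $n^{-1/3}$ is thus specific to plugging in one distribution. We have not tried to optimise the constant factor in the sample size. It remains open whether a similar mixture is optimal for symmetric properties that are not additive.

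## Appendix A: Exploring the Resampling Operator

Write $J=\sqrt N$ and $b_{n,z}(x)=\binom nzx^z(1-x)^{n-z}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$. Let $P_l$ be the Legendre polynomial of degree $l$ and put $\tilde P_l(x)=P_l(1-2x)$. Then $|\tilde P_l|\le1$ on $[0,1]$ and $\langle\tilde P_l,\tilde P_l\rangle=1/(2l+1)$.

### A.1 The Spectrum

The operator $U$ is that of Goodman and Sharma (1991). On derivatives it acts as the self-adjoint Durrmeyer operator
$$
V_ng=n\sum_{z=0}^{n-1}\langle g,b_{n-1,z}\rangle\,b_{n-1,z},
$$
whose spectrum was found by Derriennic (1981). We include short proofs of these known facts.

**Lemma 1.** *Let $n\ge1$.*

*(i) For absolutely continuous $f$ we have $Df(z+1)-Df(z)=\langle f',b_{n-1,z}\rangle$, $\ (Uf)'=V_nf'$ and $Uf(0)=f(0)$.*

*(ii) $V_n\tilde P_l=\lambda_{n,l}\tilde P_l$, where $\lambda_{n,l}=\prod_{i=1}^l\frac{n-i}{n+i}$. These eigenvalues vanish for $l\ge n$ and satisfy $0\le\lambda_{n,l}\le e^{-l(l+1)/n}$. For $l\le n/2$ they also satisfy $\lambda_{n,l}\ge e^{-4l^2/n}$.*

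*Proof.* A $\mathrm{Beta}(z,n-z)$ variable exceeds $y\in(0,1)$ with probability $\sum_{i<z}b_{n-1,i}(y)$. Hence $Df(z)=f(0)+\sum_{i<z}\langle f',b_{n-1,i}\rangle$. Together with $(BT)'=n\sum_z(T(z+1)-T(z))\,b_{n-1,z}$, this proves (i).

The operator $V_n$ maps $y^l$ to
$$
\frac{\mathbb E[(Y+1)\cdots(Y+l)]}{(n+1)\cdots(n+l)},\qquad Y\sim\mathrm{Bin}(n-1,x).
$$
This is a polynomial of degree at most $l$ in which $x^l$ has coefficient $\lambda_{n,l}$. A self-adjoint operator that does not raise degrees has the orthogonal polynomials as eigenfunctions. The bounds follow from $\log\frac{1+u}{1-u}\ge2u$ on $[0,1)$ and $\log\frac{1+u}{1-u}\le4u$ on $[0,\frac12]$. ∎

We abbreviate $V=V_n$ and $\lambda_l=\lambda_{n,l}$. For a polynomial $h$ with $h(1)=1$, Lemma 1(i) gives
$$
h(U)f(x)=f(0)+\int_0^xh(V)f'(y)\,dy. \tag{A.1}
$$

### A.2 The Effect of the Taper

Put $h_j(\lambda)=1-(1-\lambda)^j$ and $w(j)=a_j-a_{j+1}$. The $w(j)$ are non-negative, sum to one and vanish outside $[e^\tau-1,e^{2\tau}]$. Summation by parts in (2.2) gives
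$$
h_*=\sum_jw(j)\,h_j. \tag{A.2}
$$
In the rest of this appendix, the pair $(h,\Lambda)$ is either $(h_*,1)$ or $(h_j,\log n)$ with $1\le j\le M$. In both cases $h(1)=1$ and $0\le h(\lambda)\le n\lambda$ on $[0,1]$.

**Lemma 2.** *For each fixed $r\ge0$, $\ \sup_{0\le\lambda\le3/2}|(\lambda\partial_\lambda)^rh(\lambda)|\lesssim(\Lambda/\log n)^r$.*

*Proof.* The case $r=0$ is clear. For $r\ge1$ the operator $(\lambda\partial_\lambda)^r$ is a fixed linear combination of the $\lambda^i\partial_\lambda^i$ with $1\le i\le r$. On $[0,3/2]$,
$$
|\lambda^i\partial_\lambda^ih_j|=i!\binom ji\lambda^i|1-\lambda|^{j-i}\le i!\,3^i .
$$
This settles $h=h_j$.

For $h_*$, let $e_j=(1-\lambda)^j$, so that $\lambda\partial_\lambda e_j=j(e_j-e_{j-1})$. Define $(\Theta w)(u)=uw(u)-(u+1)w(u+1)$. Then
$$
(\lambda\partial_\lambda)^r(1-h_*)=\sum_j(\Theta^rw)(j)\,e_j .
$$
Since $|e_j|\le1$, it suffices to prove $\sum_j|\Theta^rw(j)|\lesssim\tau^{-r}$.

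For real $u\ge1$ let $g_r(u)=\tau^{-r}\chi^{(r)}(\tau^{-1}\log u)$. Then $ug_r'=g_{r+1}$ and $w(u)=g_0(u)-g_0(u+1)$. Call a function a *remainder* if, for each $i\ge0$, its $i$th derivative is $O(u^{-2-i})$ uniformly in $\tau\ge1$. By Taylor's formula, $g_r(u)-g_r(u+1)+g_{r+1}(u)/u$ is a remainder. Also, $\Theta$ maps remainders to remainders. Induction on $r$ gives
$$
\Theta^rw(u)=(-1)^{r+1}g_{r+1}(u)/u+\text{a remainder}.
$$
The function $\Theta^rw$ is supported in $[e^\tau-r-1,e^{2\tau}]$. Hence $\sum_j|\Theta^rw(j)|\lesssim\tau^{-r-1}\cdot\tau+e^{-\tau}\lesssim\tau^{-r}$. ∎

### A.3 Localisation

Define $K(u)=\sum_{l<n}(2l+1)h(\lambda_l)P_l(u)$. We bound it by repeated summation by parts, the usual method for polynomial kernels with smooth coefficients [Petrushev and Xu 2005].

**Lemma 3.** *For each fixed integer $A\ge1$ and all $\gamma\in[0,\pi]$,*
$$
|K(\cos\gamma)|+J^{-1}|\partial_\gamma K(\cos\gamma)|\lesssim\Lambda^{2A}J^2(1+J\gamma)^{-2A}.
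$$

*Proof.* Let $b=\sqrt{2A+4}$, and take $n$ so large that $2bJ\le n/2$. For $|v|\le2bJ$ put
$$
t(v)=\log\frac{\Gamma(n+\frac12+v)\,\Gamma(n+\frac12-v)}{\Gamma(n+1)\,\Gamma(n)} .
$$
This function is even and convex, and $e^{-t(l+1/2)}=\lambda_l$. For $r\ge2$ we have $|(\log\Gamma)^{(r)}(u)|=(r-1)!\sum_{i\ge0}(u+i)^{-r}$, so $|t^{(r)}|\lesssim n^{1-r}$. Since $t'(0)=0$ and $t(\frac12)=0$, it follows that
$$
e^{-t}\le\tfrac32,\qquad|t^{(r)}|\lesssim J^{-r}\log n\quad(r\ge1).
$$
Let $\eta(v)=h(e^{-t(v)})\,\chi(|v|/(bJ))$, extended by zero. It is smooth, even and supported in $[-2bJ,2bJ]$. Lemma 2 and the chain rule give $\|\eta^{(r)}\|_\infty\lesssim(\Lambda/J)^r$.

Let $K_0=\sum_l(2l+1)\eta(l+\frac12)P_l$. The numbers $h(\lambda_l)$ and $\eta(l+\frac12)$ differ only when $bJ\le l+\frac12\le n$, and then by at most $n\lambda_l\le2n^{1-b^2}$. Bernstein's inequality for trigonometric polynomials gives $|\partial_\gamma P_l(\cos\gamma)|\le l$. Thus $K-K_0$ and its $\gamma$-derivative are $O(n^{4-b^2})=O(n^{-2A})$, which is within the claimed bound. It remains to treat $K_0$.

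By the recurrence $(2l+1)uP_l=(l+1)P_{l+1}+lP_{l-1}$, multiplying $K_0(u)$ by $1-u$ replaces $\eta$ with
$$
\mathcal L\eta(v)=-\frac{\eta(v+1)-2\eta(v)+\eta(v-1)}2-\frac{\eta(v+1)-\eta(v-1)}{4v}.
$$
The function $g(v)=\eta(v+1)-\eta(v-1)$ is odd, so $g(v)/v=\int_0^1g'(sv)\,ds$. Therefore $\mathcal L\eta$ is smooth and even, its support extends by at most one in each direction, and $\|(\mathcal L\eta)^{(i)}\|_\infty\le\|\eta^{(i+2)}\|_\infty$ for all $i\ge0$. Iterating gives $\|\mathcal L^r\eta\|_\infty\lesssim(\Lambda/J)^{2r}$.

Only degrees $l\lesssim J$ occur. So $K_r(\gamma)=(1-\cos\gamma)^rK_0(\cos\gamma)$ satisfies
$$
|K_r|+J^{-1}|\partial_\gamma K_r|\lesssim J^2(\Lambda/J)^{2r}.
$$
For $\gamma\le1/J$ use $r=0$. For $\gamma>1/J$ use $r=A$ and divide by $(1-\cos\gamma)^A\asymp\gamma^{2A}$, whose logarithmic derivative is $O(1/\gamma)=O(J)$. ∎

### A.4 Proof of Proposition 1

Let $\sigma$ be the uniform probability measure on the unit sphere in $\mathbb R^3$. Under $\sigma$, the variable $X(\xi)=(1-\xi_3)/2$ is uniform on $[0,1]$. Write
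$$
x=\sin^2(\alpha/2),\qquad y=\sin^2(\beta/2),\qquad\zeta_\beta=(\sin\beta,0,\cos\beta),
$$
with $\alpha,\beta\in[0,\pi]$, so that $X(\zeta_\beta)=y$. The addition formula for Legendre polynomials gives
$$
(2l+1)\int P_l(\xi\cdot\zeta)P_{l'}(\xi_3)\,d\sigma(\xi)=\mathbf 1\{l=l'\}\,P_l(\zeta_3).
$$
Together with Lemma 1(ii), this shows that
$$
h(V)g(y)=\int K(\xi\cdot\zeta_\beta)\,g(X(\xi))\,d\sigma(\xi) \tag{A.3}
$$
for polynomials $g$. Both sides have bounded kernels, since $h(0)=0$, so (A.3) holds for all $g\in L^1$. In particular $\int K(\xi\cdot\zeta)\,d\sigma(\xi)=1$. Lemma 3 with $A=2$ gives $\int|K(\xi\cdot\zeta)|\,d\sigma(\xi)\lesssim\Lambda^4$.

Let $G_x=h(V)\mathbf 1_{[0,x]}$, which is a polynomial. By (A.1) and self-adjointness, $h(U)f(x)=f(0)+\langle G_x,f'\rangle$. Integrating by parts, we get $h(U)f(x)=\int f\,d\kappa_x^h$, where
$$
\kappa_x^h=(1-G_x(0))\,\delta_0+G_x(1)\,\delta_1-G_x'(y)\,dy .
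$$
This identity extends to continuous $f$ by uniform approximation. We take $\kappa_x=\kappa_x^{h_*}$.

*Parts (a) and (b).* The operator $U$ fixes affine functions and $h_*(1)=1$, which gives the two identities in (a).

By (A.3), $G_x(y)$ is the integral of $K(\xi\cdot\zeta_\beta)$ over the cap $\{X\le x\}$, and $1-G_x(y)$ is its integral over the complement. Use the cap when $\beta\ge\alpha$ and the complement when $\beta<\alpha$. In either case the angle $\gamma$ between $\xi$ and $\zeta_\beta$ is at least $|\alpha-\beta|$ on the domain of integration. Moreover $|\partial_\beta K(\xi\cdot\zeta_\beta)|\le|\partial_\gamma K(\cos\gamma)|$. For $A\ge2$, Lemma 3 now yields
$$
|G_x(y)-\mathbf 1\{\beta<\alpha\}|+J^{-1}|\partial_\beta G_x(y)|\lesssim\Lambda^{2A}(1+J|\alpha-\beta|)^{2-2A}. \tag{A.4}
$$
This bounds both atoms of $\kappa_x^h$ and its density in the variable $\beta$. Taking $A=2$ gives
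$$
\|\kappa_x^h\|\lesssim\Lambda^4, \tag{A.5}
$$
which completes (a).

Now let $h=h_*$ and take $2A\ge r+4$. Since $|\sqrt y-\sqrt x|\le|\alpha-\beta|/2$, (A.4) bounds the integral in (b) by $CN^{-r/2}$. This proves (b) when $x\ge1/N$.

If $x<1/N$, then $\alpha\le\pi/J$ and the cap has measure $x$. Integrating over the cap for every $\beta$ gives
$$
|G_x(y)|+J^{-1}|\partial_\beta G_x(y)|\lesssim Nx\,(1+J|\alpha-\beta|)^{-2A}.
$$
So the part of $\kappa_x$ on $(0,1]$ contributes $O(N^{-r/2}Nx)$ to (b). The atom at $0$ contributes $O(x^{r/2})$, and $x^{r/2}\le N^{-r/2}Nx$ because $r\ge2$.

*Part (c).* Let $\psi$ be a function on the non-negative integers with $|\psi|\le1$. For an integer $\nu\ge0$ put $\varphi_\nu=\sum_z\psi(z)b_{\nu,z}$. For $\nu\ge1$, the Cauchy–Schwarz inequality and Lemma 1(ii) give
$$
|\langle\varphi_\nu',\tilde P_l\rangle|\le2\nu\sum_{z<\nu}|\langle b_{\nu-1,z},\tilde P_l\rangle|\le2\nu\,\langle V_\nu\tilde P_l,\tilde P_l\rangle^{1/2}\le2\nu\,e^{-l^2/(2\nu)}.
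$$
Expand $\varphi_\nu'$ in $\tilde P_0,\dots,\tilde P_{\nu-1}$ and use (A.1) to obtain
$$
\Big|\int\varphi_\nu\,d\kappa_x-\varphi_\nu(x)\Big|\le2x\nu^3\max_l\,(1-h_*(\lambda_l))\,e^{-l^2/(2\nu)}. \tag{A.6}
$$
The maximum is at most one, and for $\nu=0$ the left side vanishes.

Suppose $\nu\le4m$. If $l^2\le n\tau/8$, then $\lambda_l\ge e^{-\tau/2}$, and (A.2) gives $1-h_*(\lambda_l)\le\exp(1-e^{\tau/2})\le n^{-4}$. If $l^2>n\tau/8$, then $e^{-l^2/(2\nu)}\le e^{-n\tau/(64m)}\le n^{-4}$. So (A.6) is at most $2x/n$.

Now take $\nu\sim\mathrm{Poi}(2m)$. Then $\mathbb E\varphi_\nu(y)$ is the mean of $\psi$ under $\mathrm{Poi}(2my)$, and $\mathbb E[\nu^3\mathbf 1\{\nu>4m\}]$ is exponentially small in $n$. Averaging (A.6) over $\nu$ and maximising over $\psi$ proves (c).

*Part (d).* For $j\ge2$ we have $(I-U)^{j-1}=I-h_{j-1}(U)$. Thus (2.4) and (A.5) give $|\hat f(z)|\lesssim M(\log n)^4\|f\|_\infty$. By Lemma 1(i),
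$$
\hat f(z+1)-\hat f(z)=\sum_ja_j\big\langle(I-V)^{j-1}f',\,b_{n-1,z}\big\rangle . \tag{A.7}
$$
Here $\int b_{n-1,z}=1/n$, and $\|(I-V)^{j-1}f'\|_\infty\lesssim L(\log n)^4$ by (A.3). Both claims follow because $M(\log n)^4\lesssim n^\varepsilon$. ∎

## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 1

*Variance.* Replacing one observation changes at most two counts, each by one. By Proposition 1(d), $\hat F$ then changes by $O(Ln^{\varepsilon-1})$. The Efron–Stein inequality gives $\mathrm{Var}(\hat F)\lesssim L^2n^{2\varepsilon-1}$. It remains to bound
$$
\mathrm{Bias}=\mathbb E_p\hat F-F(p)=\sum_i\int f_i\,d(\kappa_{p_i}-\delta_{p_i}).
$$

*Two priors.* By Proposition 1(a) and (3.1), there is a constant $C_1$ with $\|\kappa_x\|\le C_1$ and $\int|y-x|\,d|\kappa_x|\le C_1\rho(x)$ for all $x$. Part (a) also gives
$$
u_x:=\int(y-x)\,d\kappa_x^+=\int(y-x)\,d\kappa_x^-.
$$
Let $\omega_x$ be an atom of mass $|u_x|/\rho(x)\le C_1$ at the point $x-\mathrm{sign}(u_x)\rho(x)\in[0,2]$, with $\omega_0=0$. Define
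$$
\pi_x^\pm=\frac{\kappa_x^\pm+\omega_x}{2C_1}+\Big(1-\frac{\|\kappa_x^\pm\|+\|\omega_x\|}{2C_1}\Big)\delta_x .
$$
These are probability measures on $[0,2]$ with mean $x$. Since $\|\kappa_x^+\|-\|\kappa_x^-\|=1$,
$$
\pi_x^+-\pi_x^-=\frac{\kappa_x-\delta_x}{2C_1}. \tag{B.1}
$$
We have $|\sqrt{x\pm\rho(x)}-\sqrt x|\le\min\{\sqrt x,N^{-1/2}\}$. Hence Proposition 1(b) and (3.1) remain true with $\pi_x^\pm$ in place of $|\kappa_x|$.

Extend each $f_i$ by the constant $f_i(1)$ on $[1,2]$. Under hypothesis $\pm$, draw $Y_i\sim\pi_{p_i}^\pm$ independently, and let $\mu_\pm=\mathbb E\sum_if_i(Y_i)$. By (B.1),
$$
\mu_+-\mu_-=\mathrm{Bias}/(2C_1). \tag{B.2}
$$

*The priors concentrate on $\mathcal N(p)$.* Let $S=\sum_iY_i$. Under either hypothesis, (3.1) gives
$$
\mathbb ES=1,\qquad\mathrm{Var}(S)\lesssim\frac1N,\qquad\mathrm{Var}\Big(\sum_if_i(Y_i)\Big)\lesssim\frac{L^2}N,\qquad\mathbb E\|Y-p\|_1\lesssim\rho(p).
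$$
Proposition 1(b) with $r=\lceil2/\varepsilon\rceil$, Markov's inequality and a union bound give
$$
\mathbb P\Big(\max_i|\sqrt{Y_i}-\sqrt{p_i}|>\tfrac12n^{\varepsilon-1/2}\Big)\lesssim\sum_iNp_i\,n^{-\varepsilon r}\le Nn^{-2}.
$$
When $S>0$, put $Q=Y/S\in\Delta_k$. Then
$$
\|Q-Y\|_1=|S-1|\le\|Y-p\|_1,\qquad|\sqrt{Q_i}-\sqrt{Y_i}|\le|S-1| .
$$
By the Markov and Chebyshev inequalities, there are constants $C_0$ and $C_2$ such that, under either hypothesis, with probability at least $7/8$,
$$
S\ge\tfrac34,\qquad Q\in\mathcal N(p),\qquad|F(Q)-\mu_\pm|\le C_2L/\sqrt N. \tag{B.3}
$$

*The priors cannot be distinguished.* Given $Y$, observe independent counts with laws $\mathrm{Poi}(2mY_i)$. Their marginal law $\mathbb P_\pm$ is a product measure. By (B.1) and Proposition 1(c),
$$
\|\mathbb P_+-\mathbb P_-\|\lesssim\sum_ip_i/n=1/n. \tag{B.4}
$$

Let $T$ be any estimator based on $m$ observations, and let $R'$ be its largest mean absolute error over $\mathcal N(p)$. List the observed symbols in uniformly random order. Given $Y$ and the length of the list, its entries are independent draws from $Q$. The length has law $\mathrm{Poi}(2mS)$, so on (B.3) it is at least $m$ with conditional probability at least $15/16$.

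Apply $T$ to the first $m$ entries, and return $0$ if there are fewer. On (B.3), and given that there are enough entries, Markov's inequality gives $|T-F(Q)|\le16R'$ with probability at least $15/16$. Hence, under either hypothesis,
$$
\mathbb P\big(|T-\mu_\pm|\le16R'+C_2L/\sqrt N\big)\ge\tfrac34 .
$$
If the two intervals around $\mu_+$ and $\mu_-$ were disjoint, we would have a randomised test with both error probabilities at most $1/4$. This contradicts (B.4) for large $n$. Therefore $|\mu_+-\mu_-|\le32R'+2C_2L/\sqrt N$.

Taking the infimum over $T$ and using (B.2), we obtain
$$
|\mathrm{Bias}|\lesssim R_m(F,p)+L/\sqrt N .
$$
Together with the variance bound, this proves the theorem. ∎

### B.2 Proof of Theorem 2

Let $f(y)=-y\log y$.

*Bias.* For $x>0$ we have $0\le y\log(y/x)-y+x\le(y-x)^2/x$. Since $\kappa_x$ reproduces affine functions, (3.1) gives
$$
\Big|\int f\,d\kappa_x-f(x)\Big|=\Big|\int\big(y\log(y/x)-y+x\big)\,d\kappa_x\Big|\lesssim\frac1N .
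$$
Symbols with $p_i=0$ contribute nothing, so the total bias is $O(k/N)$.

*Increments.* Fix $2\le j\le M$ and let $K$ be the kernel of $h_{j-1}$. In the notation of (A.3), put $u=\sqrt{X(\xi)}$ and $u_0=\sqrt y$, so that $|u-u_0|\le\gamma/2$. Since $K$ integrates to one,
$$
|(I-V)^{j-1}f'(y)|\le\int|K|\cdot2|\log u-\log u_0|\,d\sigma\le\int\frac{|K|\,\gamma}{\min\{u,u_0\}}\,d\sigma .
$$
We use Lemma 3 with $A=2$. It gives $\int|K|\gamma\,d\sigma\lesssim(\log n)^4/J$, which handles the region $u\ge u_0/2$. On the region $u<u_0/2$ we have $\gamma\ge u_0$, so $|K|\gamma\lesssim(\log n)^4/(Ju_0^2)$, and the integral of $1/u$ over this region equals $u_0$. Thus
$$
|(I-V)^{j-1}f'(y)|\lesssim(\log n)^4(Ny)^{-1/2}.
$$

The function $nb_{n-1,z}$ is the $\mathrm{Beta}(z+1,n-z)$ density. Under this density,
$$
\mathbb E[-\log y]=\sum_{i=z+1}^n\frac1i\le\log\frac{en}{z+1},\qquad\mathbb E\,y^{-1/2}=\frac{\Gamma(z+\frac12)\Gamma(n+1)}{\Gamma(z+1)\Gamma(n+\frac12)}\lesssim\sqrt{\frac n{z+1}} .
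$$
Substituting into (A.7), with the term $j=1$ treated separately, gives
$$
n\,|\hat f(z+1)-\hat f(z)|\lesssim\log\frac{en}{z+1}+\frac{n^\varepsilon}{\sqrt{z+1}}. \tag{B.5}
$$

*Variance.* Let $Z'$ be the counts of $X_1,\dots,X_{n-1}$ and put $Z^*=Z'_{X_n}$. Since $\mathbb E(Z_i'+1)^{-1}\le1/(np_i)$, we have $\mathbb E[n/(Z^*+1)]\le k$. The statistic $\sum_i\hat f(Z_i')$ does not involve $X_n$. The Efron–Stein inequality and symmetry therefore give
$$
\mathrm{Var}(\hat H)\le n\,\mathbb E\big(\hat f(Z^*+1)-\hat f(Z^*)\big)^2\lesssim\frac{\log^2(ek)}n+k\,n^{2\varepsilon-2}.
$$
The last step uses (B.5) and the concavity of $v\mapsto\log^2(ev)$ on $[1,\infty)$. Finally, because $\varepsilon<1/4$,
$$
k\,n^{2\varepsilon-2}\le(k/N)^2+n^{4\varepsilon-2}\log^2n\lesssim(k/N)^2+1/n. \qquad∎
$$

### B.3 Proof of Theorem 3

We apply Proposition 1 with $\varepsilon/d$ in place of $\varepsilon$, so that now $m=\lfloor\varepsilon n/(1024d)\rfloor$.

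By part (d), the map $f\mapsto\hat f(z)$ is integration against a signed measure of norm $O(n^{\varepsilon/d})$. Applying it in $d-1$ of the variables of $f_i$ leaves a univariate function with Lipschitz constant $O(Ln^{\varepsilon(d-1)/d})$. By the second claim of (d), replacing one observation changes $\hat F$ by $O(Ln^{\varepsilon-1})$. The variance bound of §B.1 follows.

For $x=(x^1,\dots,x^d)$ put $\kappa_x=\kappa_{x^1}\otimes\dots\otimes\kappa_{x^d}$. By independence of the samples, the bias is $\sum_i\int f_i\,d(\kappa_{x_i}-\delta_{x_i})$, where $x_i=(p_i^1,\dots,p_i^d)$. The measure $\kappa_x$ has mass one, mean vector $x$ and bounded norm. The $s$th marginal of $|\kappa_x|$ satisfies Proposition 1(b) and (3.1) at $x^s$. Replacing one factor at a time in part (c) gives
$$
\Big\|\int\bigotimes_s\mathrm{Poi}(2my^s)\,\kappa_x(dy)-\bigotimes_s\mathrm{Poi}(2mx^s)\Big\|\lesssim\sum_sx^s/n. \tag{B.6}
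$$

Let $u_x^s=\int(y^s-x^s)\,d\kappa_x^+$. Let $\omega_x$ have one atom for each $s$ with $x^s>0$. This atom has mass $|u_x^s|/\rho(x^s)$ and sits at $x$ shifted by $-\mathrm{sign}(u_x^s)\rho(x^s)$ in coordinate $s$. Enlarge $C_1$ so that it bounds $\|\kappa_x\|$ and $\|\omega_x\|$, and define $\pi_x^\pm$ as in §B.1. These measures have mean $x$, satisfy (B.1), and obey the same moment bounds in each coordinate.

Draw $Y_i\sim\pi_{x_i}^\pm$ independently and normalise each of the $d$ vectors $(Y_i^s)_{i\le k}$ separately. Equation (B.2) is unchanged. The event (B.3) holds for all $d$ vectors with probability at least $7/8$, by a union bound and after enlarging $C_0$ and $C_2$. Inequality (B.4) follows from (B.6). On (B.3), all $d$ Poisson samples have at least $m$ entries with probability at least $15/16$ for large $n$. The test in §B.1 then bounds the bias by a constant times the local minimax risk, plus $O(L/\sqrt N)$. ∎
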